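# A Proof of the Resilient Observation Selection Bound by Exchanging an Attacked Sensor

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A designer selects $N$ sensors to predict a Gaussian variable, and an adversary then disables $K<N$ of them. Laszka, Vorobeychik, and Koutsoukos showed that a two-phase greedy algorithm attains at least a fraction $1-(1-\gamma/N)^{N-K}$ of the optimal worst-case variance reduction, where $\gamma$ is the resilient submodularity ratio of the selected set. We give a short, self-contained proof of this theorem for all $0\le K<N$. For $K\ge1$, one exchange of an attacked sensor replaces the analysis of both phases, and the algorithm disappears from the proof. In that case the bound therefore holds for every selection of $N$ sensors, with $\gamma$ evaluated at that selection. The proof ends with the classical contraction estimate, and for $K=0$ it coincides with the classical proof.**

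## I. Introduction

Road networks, power grids, and other large systems are monitored through a small number of sensors, from whose readings an operator predicts unobserved quantities. If an adversary can jam or destroy some sensors, then a placement should be judged by the predictions that remain possible after the worst attack.

Laszka, Vorobeychik, and Koutsoukos [5] formalized this task for Gaussian process regression, with $N$ sensors selected and $K$ attacked. Their algorithm first takes the $K+1$ individually best observations, and then adds observations greedily with respect to the worst-case objective. Their main approximation result [5, Theorem 2] bounds the value of the output in terms of a resilient submodularity ratio.

The standard route to such a bound follows the algorithm forward and checks that each of its last $N-K$ choices is the best possible addition. The two phases need different justifications. The first phase ranks observations by a different objective, so one needs a formula for the worst-case value of a $(K+1)$-set [5, Eq. (9)], together with the order in which its members were chosen. The second phase relies on solving the attack problem exactly for every candidate.

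We show that none of this is needed when $K\ge1$. *Replacing an attacked sensor cannot help the designer, because the adversary can attack the replacement instead.* An attacked sensor is therefore always a best addition to the rest of the selection, and we can take any selection apart, one attacked sensor at a time, without knowing how it was built. The standard argument is already short, so the simplification lies mainly in what the proof depends on: it uses no initialization analysis, no ranking of observations, and no selection rule. For $K=0$, where there is no adversary, we claim no simplification.

Section II reviews earlier work, and Section III defines the problem. Section IV contains the proof and its consequences. Section V concludes.

## II. Related Work

### A. Observation Selection

Nemhauser, Wolsey, and Fisher [7] analyze greedy maximization of monotone submodular functions, where each step closes a fixed fraction of the gap to the optimum. Das and Kempe [3] introduce the submodularity ratio and extend this contraction estimate to variance reduction. Inequality (6) below and its iteration are their argument, which we reproduce in full.

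### B. Resilient Selection

The model, the algorithm, the resilient ratio, and the bound for the greedy output are due to Laszka et al. [5]. Their proof is deferred to an extended version [6], which we were unable to consult. Our comparison is therefore with the forward argument described above, which combines the ingredients in [5] with the analysis in [3].

Krause et al. [4] express sensor failures as a minimum over a fixed family of objectives, and we use this representation in (2). Orlin, Schulz, and Udwani [8] are closest to our viewpoint. They note that the worst-case objective is monotone and that maximizing it greedily can be arbitrarily bad. They also bound it by exhibiting a particular attack [8, Lemma 2]. We are not aware of an earlier use of the exchange below to prove the bound of [5].

Other guarantees, such as those of Tzoumas et al. [9], Bogunovic et al. [1], and Corah [2], concern different algorithms and depend on parameters of the objective without attacks.

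## III. Problem Formulation

### Notation

We write $\mathcal V$ for the finite set of possible observations and $Y$ for the variable to be predicted. The integers $N$ and $K$ satisfy $0\le K<N\le|\mathcal V|$. We abbreviate $\mathcal S\cup\{X\}$ to $\mathcal S+X$ and $\mathcal S\setminus\{X\}$ to $\mathcal S-X$.

### A. Gaussian Process Regression

The variable $Y$ and the observations are jointly Gaussian. The variance reduction achieved by $\mathcal S\subseteq\mathcal V$ is

$$g(\mathcal S)=\sigma_Y^2-\sigma^2_{Y|\mathcal S}. \tag{1}$$

The posterior variance $\sigma^2_{Y|\mathcal S}$ is the least mean squared error of an affine prediction of $Y$ from $\mathcal S$. Hence $g$ is non-decreasing and $g(\emptyset)=0$. The proof uses no other property of $g$.

### B. Resilient Observation Selection

The worst-case value of a selection and the optimal value are

$$f(\mathcal S)=\min_{\mathcal A\subseteq\mathcal V:\,|\mathcal A|\le K} g(\mathcal S\setminus\mathcal A),\qquad \mathrm{OPT}=\max_{\mathcal S\subseteq\mathcal V:\,|\mathcal S|=N}f(\mathcal S). \tag{2}$$

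As a minimum of non-negative, non-decreasing functions, $f$ is non-negative and non-decreasing. It vanishes on sets of size at most $K$.

When $|\mathcal S|\ge K$, the minimum is attained by some $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|=K$, since $g$ is non-decreasing. We call such a set $\mathcal A$ an *optimal attack* on $\mathcal S$. In particular, $f$ agrees with the objective of [5].

## IV. Analysis

We first recall the two definitions needed to state the bound. We then prove it and discuss its consequences.

### A. Greedy Algorithm and Submodularity Ratio

*Definition 1: Greedy Resilient Selection [5]:* Start from $\mathcal S=\emptyset$. While $|\mathcal S|<K+1$, add an observation $X\notin\mathcal S$ maximizing $g(\{X\})$. Then, while $|\mathcal S|<N$, add an observation $X\notin\mathcal S$ maximizing $f(\mathcal S+X)$. Ties are broken arbitrarily, and the output is denoted by $\mathcal S^G$.

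*Definition 2: Resilient Submodularity Ratio [5]:* For $\mathcal U\subseteq\mathcal V$ with $|\mathcal U|\ge K$, let

$$\gamma_{\mathcal U,N,K}(f)=\min_{\mathcal L,\mathcal T}\ \frac{\sum_{X\in\mathcal T}\left[f(\mathcal L+X)-f(\mathcal L)\right]}{f(\mathcal L\cup\mathcal T)-f(\mathcal L)}, \tag{3}$$

where $\mathcal L\subseteq\mathcal U$, $|\mathcal L|\ge K$, $\mathcal T\subseteq\mathcal V\setminus\mathcal L$, and $|\mathcal T|\le N$.

A zero denominator forces a zero numerator, and we read $0/0$ as $1$.¹ Taking $\mathcal T=\emptyset$ shows that the ratio lies in $[0,1]$.

¹ Omitting the pairs with zero denominator gives the same minimum whenever any pair remains. Indeed, a remaining pair either has quotient $0$ or contains some $X\in\mathcal T$ with positive gain, in which case $(\mathcal L,\{X\})$ has quotient $1$.

### B. Approximation Bound

The case $\mathcal U=\mathcal S^G$ of the following statement is Theorem 2 of [5].

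*Theorem 1:* Let $\mathcal U\subseteq\mathcal V$ be any set of size $N$ if $K\ge1$, and let $\mathcal U=\mathcal S^G$ if $K=0$. With $\gamma=\gamma_{\mathcal U,N,K}(f)$,

$$f(\mathcal U)\ \ge\ \mathrm{OPT}-\mathrm{OPT}\cdot\left(1-\frac{\gamma}{N}\right)^{N-K}. \tag{4}$$

*Proof:* Suppose first that $K\ge1$, and let $\mathcal S_N=\mathcal U$. For $i=N,\dots,K+1$, take an optimal attack $\mathcal A$ on $\mathcal S_i$, pick $Z\in\mathcal A$, and set $\mathcal S_{i-1}=\mathcal S_i-Z$. For any $X\notin\mathcal S_{i-1}$, the attack $\mathcal A-Z+X$ on $\mathcal S_{i-1}+X$ leaves exactly $\mathcal S_i\setminus\mathcal A$. Hence

$$f(\mathcal S_{i-1}+X)\le f(\mathcal S_i)\qquad\text{for all }X\notin\mathcal S_{i-1}. \tag{5}$$

If $K=0$, let $\mathcal S_i$ consist of the first $i$ greedy choices. Then $f=g$, and (5) is the selection rule.

Now let $\mathcal O$ be an optimal selection, let $K<i\le N$, and write $\mathcal L=\mathcal S_{i-1}$. Monotonicity, (3) with $\mathcal T=\mathcal O\setminus\mathcal L$, and (5) give, in turn,

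$$\begin{aligned}
\gamma\,[\mathrm{OPT}-f(\mathcal L)]
&\le\gamma\,[f(\mathcal L\cup\mathcal O)-f(\mathcal L)]\\
&\le\sum_{X\in\mathcal O\setminus\mathcal L}[f(\mathcal L+X)-f(\mathcal L)]\\
&\le N\,[f(\mathcal S_i)-f(\mathcal L)].
\end{aligned} \tag{6}$$

That is, $\mathrm{OPT}-f(\mathcal S_i)\le(1-\gamma/N)\,[\mathrm{OPT}-f(\mathcal S_{i-1})]$. Since $1-\gamma/N\ge0$ and $f(\mathcal S_K)=0$, these $N-K$ inequalities yield (4). ∎

### C. Consequences for Other Selections

Evaluating $f$ is NP-hard [5, Theorem 1], so Laszka et al. suggest using a heuristic attack in the second phase of their algorithm. The resulting choices need not maximize $f(\mathcal S+X)$, and the forward argument no longer applies. Our proof covers this variant with no further work.

*Corollary 1:* Suppose that the second phase of Definition 1 evaluates each candidate against a heuristically chosen attack of size $K$. Then its output $\mathcal U$ still satisfies (4), with the exact objective $f$ and $\gamma=\gamma_{\mathcal U,N,K}(f)$.

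*Proof:* For $K\ge1$, Theorem 1 applies because the output has size $N$. For $K=0$, the only attack is empty, so the algorithm is unchanged. ∎

Theorem 1 does not say that every selection is good. It says that, for $K\ge1$, a poor selection must have a small ratio.

*Example 1:* Let $K\ge1$ and $M\ge1$. Let $Y$ be the sum of $2N$ independent Gaussian observations, consisting of a set $\mathcal U$ of $N$ observations with variance $1$ and a set $\mathcal O$ of $N$ observations with variance $M$. Then $g(\mathcal S)$ is the sum of the variances in $\mathcal S$, so

$$f(\mathcal U)=N-K,\qquad \mathrm{OPT}=(N-K)M.$$

For a $K$-subset $\mathcal L\subseteq\mathcal U$, we have $f(\mathcal L)=0$ and $f(\mathcal L+X)=1$ for every $X\in\mathcal O$, whereas $f(\mathcal L\cup\mathcal O)=K+(N-K)M$. Therefore

$$\gamma_{\mathcal U,N,K}(f)\le\frac{N}{K+(N-K)M}.$$

As $M$ grows, both the ratio and $f(\mathcal U)/\mathrm{OPT}=1/M$ tend to zero.

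## V. Conclusion

We proved the approximation bound of Laszka, Vorobeychik, and Koutsoukos with its original ratio and exponent, for all $0\le K<N$. When at least one sensor is attacked, the inequality usually supplied by a greedy rule follows from the adversary's freedom to attack a replacement, and only the classical contraction estimate remains. In that case the bound is a property of the worst-case objective, and a selection algorithm affects the guaranteed value only through the ratio of the set that it returns.
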